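\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Networks of strings with local Kelvin-Voigt damping]{Two-sided stability estimates for networks of strings with local Kelvin-Voigt damping and non-smooth coefficients at the nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

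\begin{abstract}
We consider a finite network of elastic and Kelvin-Voigt strings with clamped exterior nodes. The damping coefficients are measurable and, seen from each end of a damped string, comparable to a nondecreasing doubling function. We prove that at every large frequency the norm of the resolvent is comparable to the norm of the inverse of an explicit finite matrix. From this we deduce a necessary and sufficient condition for exponential stability, and the growth of the resolvent on stars with any number of elastic strings. For coefficients of power type, we also find the exact decay exponent for almost all lengths, provided every inner node meets a damped string. For example, on a star with damping like $x^\alpha$ at the centre, $0\le\alpha<1$, Hassine's rate $t^{-(2-\alpha)/(1-\alpha)}$ is exact when there is one elastic string. With several elastic strings whose length ratios are badly approximable, the exact rate is $t^{-(2-\alpha)/(3-\alpha)}$.
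\end{abstract}

\subjclass[2020]{35B35, 35B40, 35R02, 93D20}
\keywords{Network of strings, Kelvin-Voigt damping, resolvent estimate, optimal decay rate}

\maketitle
\tableofcontents

\section{Introduction}

We study the vibrations of a network in which some strings are purely elastic and the others are made of a Kelvin-Voigt material. The network is a finite connected graph $G$ whose edges $e$ have lengths $\ell_e$. Multiple edges are allowed, but the two nodes of an edge are distinct. The nodes of degree one are \emph{clamped}, and we suppose that there is at least one. The other nodes are \emph{inner}.

An \emph{end} is a pair $b=(e,\nu)$, where $\nu$ is a node of $e$. The other end of $e$ is written $\bar b=(e,\bar\nu)$. A function with subscript $b$ is read on $e$ in the coordinate $x\in[0,\ell_e]$ measured from $\nu$. With dots for time derivatives and primes for space derivatives, the displacement $u$ solves
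\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\ddot u-[u'+d\,\dot u']'=0&\text{on each edge},\ t>0,\\
u(\cdot,t)\text{ is continuous on }G&t>0,\\
u(\nu,t)=0&\nu\text{ clamped},\ t>0,\\
\displaystyle\sum_{b\text{ at }\nu}[u_b'+d_b\dot u_b'](0,t)=0&\nu\text{ inner},\ t>0,\\
u(\cdot,0)=u^0,\quad\dot u(\cdot,0)=u^1.&
\end{array}\right.
\end{equation}
Here $d\in L^\infty(G)$. Each edge is either \emph{elastic} ($d=0$) or \emph{damped} ($d>0$ a.e.), and both kinds occur. The energy and its dissipation law are
$$
E(t)=\frac12\int_G\big(|\dot u|^2+|u'|^2\big)\ud x,\qquad \dot E(t)=-\int_Gd\,|\dot u'|^2\ud x.
$$
All decay rates below refer to $E^{1/2}$ and to data in the domain of the generator. We first recall the known results.

\emph{Higher dimensions.} Logarithmic decay for arbitrarily localized damping is proved in \cite{AHR,Burq}. Polynomial rates under geometric conditions are obtained in \cite{Burq,BS}.

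\emph{A single string.} A jump of $d$ at the interface destroys exponential stability \cite{CLL}. The rate is then $t^{-2}$ and cannot be improved \cite{LR,Alves}. When $d$ behaves like $x^\alpha$, Liu and Zhang \cite{LZ} proved exponential decay for $\alpha=1$ and the rate $t^{-1/(1-\alpha)}$ for $0<\alpha<1$. Han, Liu and Wang \cite{HLW} improved this rate and allowed logarithmic factors in $d$. The rate $t^{-(2-\alpha)/(1-\alpha)}$ appears in Hassine \cite{Has} and in Han, Liu and Zhang \cite{HLZ}.

\emph{Networks.} Ammari, Liu and Shel \cite{ALS} treat trees whose elastic subtrees have their leaves attached to damped edges. They take $W^{2,\infty}$ coefficients with a sign condition at the nodes, and obtain exponential decay if $d$ is continuous and the bound $t^{-2}$ otherwise. Our starting point is the theorem of Hassine \cite{Has}. It gives the bound $t^{-(2-\alpha)/(1-\alpha)}$, with $\alpha=\min\alpha_j$, for a star with one elastic edge and damped edges on which $d$ behaves like $x^{\alpha_j}$. For wave-heat networks, Nicaise, Paunonen and Seifert \cite{NPS} bound the resolvent from above by comparison with a boundary-damped system. Zhou \cite{Zhou} gives two-sided estimates for a reduced resolvent of a wave-heat star, without transferring them to the full resolvent. The influence of the arithmetic of the lengths is classical in the control of networks \cite{DZ}.

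Our aim is to replace the upper bound of \cite{Has} by a two-sided estimate valid on any graph, and to read from it how the rate depends on the graph, the lengths and the damping. No derivative of $d$ is used. We assume that for each end $b=(e,\nu)$ of a damped edge there are $K\geq1$ and a bounded, continuous, nondecreasing function $\omega_b$ on $[0,\infty)$, positive on $(0,\infty)$, with two properties.
\begin{itemize}
\item The coefficient is comparable to $\omega_b$:
\begin{equation}\label{A1}
K^{-1}\omega_b(x)\le d_b(x)\le K\omega_b(x)\quad\text{for a.e. }x\in(0,\tfrac34\ell_e).\tag{A1}
\end{equation}
\item The function $\omega_b$ is doubling:
\begin{equation}\label{A2}
\omega_b(2x)\le K\omega_b(x)\quad\text{for all }x>0.\tag{A2}
\end{equation}
\end{itemize}
Some statements concern the special case of powers:
\begin{equation}\label{A3}
\omega_b(x)=\min\{x,1\}^{\alpha_b},\quad\alpha_b\ge0,\quad\text{for every damped end }b.\tag{A3}
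\end{equation}

\begin{rem}\label{remH}
Assumptions \eqref{A1} and \eqref{A2} allow the behaviour $x^\alpha|\ln x|^\kappa$ with $\alpha>0$ and $\kappa\in\R$. They are unchanged if $d$ is multiplied by a measurable function lying between two positive constants. Partly damped strings, and finitely many interior zeros of the same type, are handled by inserting nodes. Coefficients vanishing to infinite order are excluded.

In \cite{Has}, $d_j$ is continuous, $d_j=O(x^{\alpha_j})$ with $\alpha_j>0$, and $xd_j'/d_j$ has a limit at $0$. This limit is at least $\alpha_j$, so $d_j$ is increasing and doubling near $0$. The proof in the arXiv version of \cite{Has} also uses that $d_j>0$ on $(0,\ell_j]$, and we read the theorem with this condition. Then \eqref{A1} and \eqref{A2} hold.
\end{rem}

Let $V$ be the space of continuous functions on $G$ that are $H^1$ on each edge and vanish at the clamped nodes. We equip $\HH=V\times L^2(G)$ with the norm $\|(u,v)\|^2=\int_G(|u'|^2+|v|^2)$. In terms of the stress $\sigma=u'+dv'$, system \eqref{sys} becomes $\dot U=\A U$, where $\A(u,v)=(v,\sigma')$ and
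$$
\mathcal D(\A)=\Big\{(u,v)\in V\times V:\ \sigma\in H^1\text{ on each edge},\ \sum_{b\text{ at }\nu}\sigma_b(0)=0\text{ for }\nu\text{ inner}\Big\}.
$$
We set
$$
\RR(\lambda)=\|(i\lambda-\A)^{-1}\|,\qquad\psi(t)=\|e^{t\A}\A^{-1}\|.
$$
The norm of an inverse that does not exist is $+\infty$. By complex conjugation $\RR$ is even. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$. Such estimates are meant for large $\lambda$, $t$ or $n$, with constants that may depend on the network and on $d$.

For a damped end $b$ and $\lambda>0$, define $h_b=h_b(\lambda)>0$ and the \emph{impedance} $w_b$ by
\begin{equation}\label{defw}
\lambda^2h_b\int_0^{h_b}\frac{\ud x}{1+\lambda\omega_b(x)}=1,\qquad w_b(\lambda)=\lambda h_b(\lambda).
\end{equation}
Let $G_0$ be the subgraph formed by the elastic edges, $\B$ the set of its ends, and $n_\nu$ the degree of $\nu$ in $G_0$. Let $\I$ be the set of nodes of $G_0$ that meet a damped edge. For a node $\nu$ of $G_0$ we put
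$$
W_\nu(\lambda)=\sum_{b\text{ damped, at }\nu}w_b(\lambda)\quad\text{if $\nu$ is inner},\qquad W_\nu(\lambda)=\infty\quad\text{if $\nu$ is clamped}.
$$
Under \eqref{A3}, Lemma \ref{lemw} gives $W_\nu\asymp\lambda^{\gamma_\nu}$ for $\nu\in\I$, where
$$
\gamma_\nu=\gamma\Big(\min_{b\text{ damped, at }\nu}\alpha_b\Big),\qquad
\gamma(\alpha)=\frac{1-\alpha}{2-\alpha}\ \text{ if }\alpha<1,\qquad\gamma(\alpha)=0\ \text{ if }\alpha\ge1.
$$
We put $\gamma_\nu=\infty$ at clamped nodes. Finally, we define two matrices acting on $\C^\B$ by
$$
(T\xi)_b=e^{-i\lambda\ell_e}\xi_{\bar b},\qquad
(S\xi)_b=\frac{2}{n_\nu+W_\nu(\lambda)}\sum_{b'\in\B\text{ at }\nu}\xi_{b'}-\xi_b,\qquad b=(e,\nu).
$$
They describe propagation and scattering on $G_0$ with a dashpot of strength $W_\nu(\lambda)$ at each node. Our main result is the following.

\begin{thm}\label{main}
Assume \eqref{A1} and \eqref{A2}. Then, for all sufficiently large $\lambda$,
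$$
\RR(\lambda)\asymp\big\|(I-T(\lambda)S(\lambda))^{-1}\big\|.
$$
In particular, one side is infinite exactly when the other is.
\end{thm}

We draw three consequences. The first involves the condition
\begin{equation}\label{A4}
G_0\text{ has no cycle, and each of its components has at most one clamped node.}\tag{A4}
\end{equation}
Under \eqref{A4}, list the numbers $W_\nu(\lambda)$ of each component with multiplicity and take the \emph{second largest}. Let $W_*(\lambda)$ be the maximum of these values over the components. Each component has at least two leaves, and a leaf is clamped or lies in $\I$. Hence $W_*(\lambda)$ is one of the numbers $W_\nu(\lambda)$, $\nu\in\I$. Under \eqref{A3} we have $W_*\asymp\lambda^{\gamma_*}$, where $\gamma_*$ is formed in the same way from the $\gamma_\nu$.

\begin{thm}\label{forest}
Assume \eqref{A1} and \eqref{A2}.
\begin{enumerate}
\item[(a)] If \eqref{A4} holds, then $i\R\subset\rho(\A)$ and $\RR(\lambda)\lesssim W_*(\lambda)$. If moreover the lengths within each component of $G_0$ are commensurable, then $\max_{|s-\lambda|\le C}\RR(s)\asymp W_*(\lambda)$ for some $C>0$.
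\item[(b)] The semigroup is exponentially stable if and only if \eqref{A4} holds and $W_*(\lambda)$ stays bounded as $\lambda\to\infty$.
\item[(c)] If \eqref{A3} and \eqref{A4} hold and $\gamma_*>0$, then $\psi(t)\lesssim t^{-1/\gamma_*}$. In the commensurable case, $\psi(t)\asymp t^{-1/\gamma_*}$.
\end{enumerate}
\end{thm}

Condition \eqref{A4} already fails for a star with two elastic edges. For stars we obtain the following.

\begin{thm}\label{star}
Assume \eqref{A1} and \eqref{A2}. Let $G$ be a star whose elastic edges have lengths $\ell_1,\dots,\ell_M$, and let $W$ be the impedance $W_\nu$ of its centre. If $\ell_i/\ell_j$ is rational for some $i\ne j$, the semigroup is not strongly stable. Otherwise $i\R\subset\rho(\A)$. In that case, let $\lambda_1<\lambda_2<\cdots$ be the numbers $k\pi/\ell_j$, $k\ge1$, $1\le j\le M$, and put
$$
\Gamma_n=W(\lambda_n)+\frac1{W(\lambda_n)(\lambda_{n+1}-\lambda_n)^2}.
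$$
Then
\begin{equation}\label{starest}
\Gamma_n\lesssim\max_{\lambda_n\le\lambda\le\lambda_{n+1}}\RR(\lambda)\lesssim\Gamma_{n-1}+\Gamma_n+\Gamma_{n+1}.
\end{equation}
Suppose in addition that \eqref{A3} holds, that $M\ge2$, and that for some $\eta\geq1$ and $c>0$ we have $\dist(k\ell_i/\ell_j,\Z)\ge ck^{-\eta}$ for all $k\ge1$ and $i\ne j$. Let $\gamma$ be the exponent $\gamma_\nu$ of the centre. Then $\psi(t)\lesssim t^{-1/(2\eta-\gamma)}$, and $\psi(t)\asymp t^{-1/(2-\gamma)}$ if $\eta=1$.
\end{thm}

The last result allows elastic cycles. A \emph{route} is a walk $P=(\nu_0,e_1,\nu_1,\dots,e_k,\nu_k)$ in $G_0$, $k\ge1$, whose edges are distinct and whose nodes are distinct except that possibly $\nu_k=\nu_0$. In that case it is \emph{closed}. When \eqref{A3} holds and every inner node meets a damped edge, we put
$$
\chi(P)=\frac{2-\gamma_{\nu_1}-\dots-\gamma_{\nu_{k-1}}}{k-1},\qquad
\mu(P)=\begin{cases}\chi(P)&\text{if $P$ is closed},\\ \min\{\chi(P),\gamma_{\nu_0},\gamma_{\nu_k}\}&\text{otherwise},\end{cases}
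$$
with $\chi(P)=\infty$ for $k=1$. Let $\mu_*=\max_P\mu(P)\in[0,2]$.

\begin{thm}\label{generic}
Assume \eqref{A1} and \eqref{A3}, and suppose that every inner node meets a damped edge. Fix the damped edges and their coefficients. Then, for almost every choice of the lengths of the elastic edges, $i\R\subset\rho(\A)$ and
$$
\RR(\lambda)\lesssim\lambda^\mu,\qquad\psi(t)\lesssim t^{-1/\mu}\qquad\text{for every }\mu>\mu_*.
$$
If $\mu_*>0$, then also, for almost every choice,
$$
\limsup_{\lambda\to\infty}\lambda^{-\mu_*}\RR(\lambda)>0,\qquad\limsup_{t\to\infty}t^{1/\mu_*}\psi(t)>0.
$$
\end{thm}

\begin{rem}
In the setting of \cite{Has}, $G_0$ is a single edge and $W_*=W\lesssim\lambda^{\gamma(\alpha)}$, by Remark \ref{remH} and Lemma \ref{lemw}. Since $\|e^{t\A}\A^{-k}\|\le\psi(t/k)^k$, Theorem \ref{forest}(a) and Proposition \ref{tools} recover the theorem of \cite{Has}. They also show that its rate is exact, for all lengths, when $d_j\asymp x^{\alpha_j}$. If all $d_j$ behave like $x^\alpha|\ln x|^\kappa$ at the centre, with $0<\alpha<1$, they give
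$$
\psi(t)\asymp t^{-\frac{2-\alpha}{1-\alpha}}(\ln t)^{\frac\kappa{1-\alpha}}.
$$
For $\kappa>0$, the bound in \cite{Has} loses a small power of $t$.
\end{rem}

\begin{rem}
With one elastic string, a larger $\alpha$ gives faster decay. This is not so on other networks. For $M\ge2$, $\eta=1$ and $0\le\alpha\le1$, the exact rate in Theorem \ref{star} is $t^{-(2-\alpha)/(3-\alpha)}$, which is fastest for a discontinuous coefficient.

The best exponent can also be intermediate. Take a ring of $k\ge4$ elastic strings, and attach at each of its nodes a damped string with the same exponent $\alpha$. Then $\mu_*=\max\{\gamma(\alpha),\frac2{k-1}-\gamma(\alpha)\}$. The decay exponent $1/\mu_*$ reaches its maximum $k-1$ at $\alpha=\frac{k-3}{k-2}$, and is half as large for $\alpha\ge1$.

For networks outside the scope of Theorems \ref{forest}(a), \ref{star} and \ref{generic}, Theorem \ref{main} still applies, but we do not compute the rate.
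\end{rem}

\begin{rem}
Several ingredients come from other work. The matrix $TS$ is a dissipative version of the bond scattering matrix of Kottos and Smilansky \cite{KS}. The scale \eqref{defw} is modelled on estimates for the Weyl function of a Sturm-Liouville problem; see \cite{Ben}. The comparison with a boundary-damped network is in the spirit of \cite{NPS}, and \eqref{defm} below is a form of the Hautus test; see \cite{CPSST}. Condition \eqref{A4} corresponds to the graphs of type I of Colin de Verdi\`ere and Truc \cite{CT}. Waves carried by cycles and by paths between exterior nodes are used in \cite{CT}, following \cite{GSS}, to produce narrow resonances. In those two papers the coupling at the nodes does not depend on the frequency, whereas here each node has its own rate of growth.
\end{rem}

Section \ref{secWP} deals with well-posedness and Section \ref{secSS} with strong stability. The four theorems are proved in Section \ref{secPS}.

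\section{Well-posedness}\label{secWP}

The arguments of this section and the next are standard; compare \cite{ALS,Has}.

\begin{prop}
The operator $\A$ generates a $C_0$-semigroup of contractions on $\HH$, and $0\in\rho(\A)$.
\end{prop}

\begin{proof}
For $U=(u,v)\in\mathcal D(\A)$, integration by parts gives
\begin{equation}\label{diss}
\re\langle\A U,U\rangle=-\int_Gd\,|v'|^2\ud x\le0.
\end{equation}
Let $s\in\C$ and $(f,g)\in\HH$. A pair $(u,v)$ lies in $\mathcal D(\A)$ and solves $(s-\A)(u,v)=(f,g)$ if and only if $u\in V$, $v=su-f$ and
\begin{equation}\label{weak}
\int_G\big((1+sd)u'\bar\phi'+s^2u\bar\phi\big)\ud x=\int_G\big(df'\bar\phi'+(g+sf)\bar\phi\big)\ud x\qquad\forall\,\phi\in V.
\end{equation}
Indeed, test functions supported inside an edge give $\sigma'=sv-g$, and general ones then give the conditions at the inner nodes. Poincar\'e's inequality holds in $V$, because $G$ is connected and has a clamped node. By the Lax-Milgram theorem, $0$ and $1$ belong to $\rho(\A)$. The Lumer-Phillips theorem concludes the proof.
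\end{proof}

\begin{cor}
For $U^0\in\HH$, problem \eqref{sys} has a unique mild solution $U\in\mathcal C([0,\infty);\HH)$. If $U^0\in\mathcal D(\A)$, then $U\in\mathcal C([0,\infty);\mathcal D(\A))\cap\mathcal C^1([0,\infty);\HH)$.
\end{cor}

\section{Strong stability}\label{secSS}

An \emph{undamped mode} of frequency $\lambda\ne0$ is a nonzero $u\in V$ that vanishes on the damped edges, solves $u''+\lambda^2u=0$ on each edge, and satisfies $\sum_{b\text{ at }\nu}u_b'(0)=0$ at the inner nodes.

\begin{lem}\label{fred}
For $\lambda\in\R\setminus\{0\}$, the following are equivalent: $i\lambda\in\rho(\A)$; the operator $i\lambda-\A$ is injective; there is no undamped mode of frequency $\lambda$.
\end{lem}

\begin{proof}
For $s=i\lambda$, the principal part of \eqref{weak} is coercive on $V$ and the term of order zero is compact. The Fredholm alternative gives the first equivalence. Suppose $\A(u,v)=i\lambda(u,v)$. By \eqref{diss}, $v'=0$ on the damped edges. There $u'=v'/(i\lambda)=0$, so $\sigma=0$, and then $u=v=0$. Thus $u$ is zero or an undamped mode. Conversely, an undamped mode $u$ gives the eigenvector $(u,i\lambda u)$.
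\end{proof}

\begin{thm}\label{strong}
We have $i\R\subset\rho(\A)$, and the semigroup is strongly stable, in each of the following cases:
\begin{enumerate}
\item[(a)] condition \eqref{A4} holds;
\item[(b)] every inner node meets a damped edge, and the lengths of any two distinct elastic edges have an irrational ratio.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose that $u$ is an undamped mode, and let $G_u\subset G_0$ consist of the edges where $u\not\equiv0$. If a leaf of $G_u$ were an inner node of $G$, both $u$ and $u'$ would vanish there, and $u$ would vanish on the adjacent edge of $G_u$. Hence all leaves of $G_u$ are clamped. This contradicts \eqref{A4}.

In case (b), $u$ vanishes at every node, so $\lambda\ell_e\in\pi\Z$ for all edges of $G_u$. Thus $G_u$ is a single edge with two clamped nodes. This is impossible, since $G$ is connected and has a damped edge.

In both cases Lemma \ref{fred} gives $i\R\subset\rho(\A)$. A bounded semigroup whose generator has no spectrum on $i\R$ is strongly stable \cite{AB}.
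\end{proof}

\section{Polynomial stability}\label{secPS}

We pass from the resolvent to the semigroup by means of the following facts.

\begin{prop}\label{tools}
\begin{enumerate}
\item[(i)] The semigroup is exponentially stable if and only if $\sup_\R\RR<\infty$.
\item[(ii)] Let $\Psi$ be positive, continuous and increasing. Suppose that, for some $c,\delta>0$, $\Psi(s\lambda)\ge cs^\delta\Psi(\lambda)$ for all $s\ge1$ and large $\lambda$. If $i\R\subset\rho(\A)$ and $\RR\lesssim\Psi$, then $\psi(t)\lesssim1/\Psi^{-1}(t)$.
\item[(iii)] If $\lambda,t\ge1$ and $\RR(\lambda)>2t$, then $\psi(t)\ge1/(4\lambda)$.
\end{enumerate}
\end{prop}

\begin{proof}
Statements (i) and (ii) hold for all bounded semigroups on Hilbert spaces. For (i) see \cite{Pr}. Statement (ii) is \cite[Theorem 2.4]{BT} for powers and \cite[Theorem 3.2]{RSS} in general. For (iii), choose $U$ with $\|U\|=1$ and $\|(i\lambda-\A)U\|\le1/(2t)$. Then $\|e^{t\A}U-e^{i\lambda t}U\|\le\frac12$, so $\frac12\le\|e^{t\A}U\|\le\psi(t)\|\A U\|\le2\lambda\psi(t)$.
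\end{proof}

\subsection{Estimates on a damped edge}

We fix a damped end $b$ and drop it from the notation. Put
$$
q(x)=\frac1{1+\lambda\omega(x)},\qquad\Phi(\lambda,h)=\lambda^2h\int_0^hq(x)\ud x.
$$
The function $q$ is continuous and nonincreasing. Since $\Phi(\lambda,h)/h$ increases with $h$, equation \eqref{defw} has a unique solution $h$, which is continuous in $\lambda$. For the same reason, for $C\geq1$,
\begin{equation}\label{cmp}
\Phi(\lambda,\tilde h)\ge C^{-1}\ \Longrightarrow\ h\le C\tilde h,\qquad\Phi(\lambda,\tilde h)\le C\ \Longrightarrow\ h\ge C^{-1}\tilde h.
\end{equation}

\begin{lem}\label{lemw}
We have $1\le w(\lambda)\lesssim\lambda^{1/2}$, and $w(\lambda')\asymp w(\lambda)$ for $\lambda\le\lambda'\le2\lambda$. If $\omega\lesssim x^\alpha$ near $0$, then $w\lesssim\lambda^{\gamma(\alpha)}$. If $\omega\asymp x^\alpha$ near $0$, then $w\asymp\lambda^{\gamma(\alpha)}$. If $\omega\asymp x^\alpha|\ln x|^\kappa$ near $0$ with $0<\alpha<1$, then $w\asymp\lambda^{\gamma(\alpha)}(\ln\lambda)^{\kappa/(2-\alpha)}$.
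\end{lem}

\begin{proof}
The first bounds follow from $\lambda^{-1}\lesssim q\le1$. The second claim follows from \eqref{cmp} and $1\le\Phi(\lambda',h)/\Phi(\lambda,h)\le4$.

For $\alpha\ge1$, use \eqref{cmp} with $\tilde h=1/\lambda$. For $\alpha<1$, take $\tilde h=(\lambda^{-1}(\ln\lambda)^\kappa)^{1/(2-\alpha)}$, with $\kappa=0$ for a pure power. Under the two-sided hypotheses, $\omega(\tilde h)\asymp\lambda\tilde h^2\gtrsim1/\lambda$ and
$$
\frac{\tilde h}{1+\lambda\omega(\tilde h)}\le\int_0^{\tilde h}q\ud x\le\frac1\lambda\int_0^{\tilde h}\frac{\ud x}{\omega}\lesssim\frac{\tilde h}{\lambda\omega(\tilde h)}.
$$
Hence $\Phi(\lambda,\tilde h)\asymp1$. If only $\omega\lesssim x^\alpha$, the left inequality still gives $\Phi(\lambda,\tilde h)\gtrsim1$.
\end{proof}

For $U=(u,v)\in\mathcal D(\A)$ we write
$$
F=(f,g)=(i\lambda-\A)U,\qquad D=\int_Gd\,|v'|^2\ud x+\|F\|^2.
$$
By \eqref{diss},
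\begin{equation}\label{Dbound}
D\le\|F\|\,\|U\|+\|F\|^2.
\end{equation}

\begin{lem}\label{edge}
Assume \eqref{A1} and \eqref{A2}. At each end of a damped edge of length $\ell$ we have, for large $\lambda$ and uniformly in $U$,
$$
\int_0^{\ell/2}\big(|u'|^2+|v|^2\big)\ud x+w\,|v(0)|^2+w^{-1}|\sigma(0)|^2\lesssim D.
$$
\end{lem}

\begin{proof}
Let $L=3\ell/4$. The resolvent equation gives
\begin{equation}\label{ode}
\sigma'=i\lambda v-g,\qquad(1+i\lambda d)v'=i\lambda\sigma-f'.
\end{equation}
On $(0,L)$ we have $|1+i\lambda d|\asymp1/q$, so that
\begin{equation}\label{pt}
|v'|\lesssim q\,(\lambda|\sigma|+|f'|),\qquad\lambda q|\sigma|\lesssim|v'|+|f'|.
\end{equation}

\emph{Step 1: the stress away from the node.} If $\lambda\omega(0)\ge1$, put $x_0=0$. Otherwise let $x_0>0$ solve
$$
\lambda\omega(x_0)\max\{1,\lambda x_0\}=1.
$$
Then $x_0\to0$ as $\lambda\to\infty$. Put $\beta=\lambda/\max\{1,\lambda x_0\}$, so that $1\le\beta\le\lambda$ and $\beta x_0\le1$. For $x\ge x_0$,
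$$
\lambda\omega(x)q(x)\ge\tfrac12\min\{1,\lambda\omega(x_0)\}=\frac\beta{2\lambda}.
$$
As $\omega$ is bounded, the second inequality in \eqref{pt} yields
\begin{equation}\label{s1}
\beta\int_{x_0}^Lq|\sigma|^2\ud x\le2\int_0^L\omega\,(\lambda q|\sigma|)^2\ud x\lesssim D.
\end{equation}

\emph{Step 2: the velocity away from the node.} Given $s\in[0,\ell/2]$, let $s_+$ be the first point to the right of $s$ at which $\lambda^2(s_+-s)^2q(s_+)=1$. Put $I=(s,s_+)$. Then $\lambda^{-1}\le|I|\lesssim\lambda^{-1/2}$, so $I\subset(0,L)$. On $I$ we have $\lambda^2(x-s)^2q(x)\le1$. Hardy's inequality and \eqref{pt} therefore give
$$
\int_I|v-v(s_+)|^2\ud x\le4\int_I(x-s)^2|v'|^2\ud x\lesssim\int_I\big(q|\sigma|^2+\lambda^{-2}|f'|^2\big)\ud x.
$$
Multiply the first equation of \eqref{ode} by $\sin(\pi(x-s)/|I|)$ and integrate by parts over $I$. This gives
$$
|I|\,|v(s_+)|^2\lesssim\int_I\big((\lambda|I|)^{-2}|\sigma|^2+\lambda^{-2}|g|^2+|v-v(s_+)|^2\big)\ud x.
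$$
Since $(\lambda|I|)^{-2}=q(s_+)\le q$ on $I$, we obtain
$$
\int_I|v|^2\ud x\lesssim\int_I\big(q|\sigma|^2+\lambda^{-2}|f'|^2+\lambda^{-2}|g|^2\big)\ud x.
$$
Cover $(x_0,\ell/2)$ by consecutive intervals of this kind, starting from $s=x_0$, and add the estimates. By \eqref{s1} and $\beta\le\lambda$,
\begin{equation}\label{s2}
\beta\int_{x_0}^{\ell/2}\big(|v|^2+q|\sigma|^2\big)\ud x\lesssim D.
\end{equation}

\emph{Step 3: the layer next to the node.} Suppose $x_0>0$. By \eqref{A1} and \eqref{A2}, $q\asymp1$ on $(0,2x_0)$ and $\lambda^2\int_0^{2x_0}d\lesssim\lambda^2x_0\omega(x_0)\le1$. By \eqref{ode}, $|v'-i\lambda\sigma|\le\lambda^2d|\sigma|+|f'|$. Put $\mathcal N=|v|^2+|\sigma|^2$. Since $\re(i\lambda\sigma\bar v+i\lambda v\bar\sigma)=0$, we get
$$
|\mathcal N'|\lesssim(1+\lambda^2d)\,\mathcal N+|f'|^2+|g|^2.
$$
Gronwall's lemma, \eqref{s2} and $\beta x_0\le1$ give
\begin{equation}\label{s3}
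\max_{[0,2x_0]}\mathcal N\lesssim\frac1{x_0}\int_{x_0}^{2x_0}\mathcal N\ud x+\|F\|^2\lesssim\frac D{\beta x_0}.
\end{equation}
Hence, whether or not $x_0=0$,
\begin{equation}\label{s4}
\beta\int_0^{\ell/2}\big(|v|^2+q|\sigma|^2\big)\ud x\lesssim D.
\end{equation}
Moreover $|u'|=|v'+f'|/\lambda\lesssim q|\sigma|+|f'|$. This bounds the integral in the statement.

\emph{Step 4: the traces.} If $\lambda x_0\ge1$, then $\beta x_0=1$, and \eqref{s3} gives $\mathcal N(0)\lesssim D$. Also $q\ge\frac12$ on $(0,1/\lambda)$, so $1\le w\le2$ by \eqref{cmp}. The trace estimates follow in this case.

If $\lambda x_0<1$, then $\beta=\lambda$. We have $h=w/\lambda\le\ell/2$ and $\int_0^hq=1/(\lambda w)$. By \eqref{ode}, \eqref{pt}, the Cauchy-Schwarz inequality and \eqref{s4},
\begin{align*}
|v(0)|^2&\lesssim\frac1h\int_0^h|v|^2+\Big(\int_0^hq\Big)\int_0^hq\,\big(\lambda^2|\sigma|^2+|f'|^2\big)\lesssim\frac Dw,\\
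|\sigma(0)|^2&\lesssim\Big(\int_0^hq\Big)^{-1}\int_0^hq|\sigma|^2+h\int_0^h\big(\lambda^2|v|^2+|g|^2\big)\lesssim wD.\qedhere
\end{align*}
\end{proof}

\subsection{Reduction to a finite matrix}

Let $z=(y,p)$ consist of complex numbers $y_\nu$, indexed by the nodes of $G_0$, and $p_b$, indexed by $\B$. They stand for velocities and stresses. Put $J_\nu=\sum_{b\in\B\text{ at }\nu}p_b$. We call $z$ \emph{admissible} if $y_\nu=0$ at the clamped nodes and $J_\nu=0$ at the inner nodes outside $\I$. For $b=(e,\nu)\in\B$, let $\xi_b=y_\nu+p_b$ and $\zeta_b=y_\nu-p_b$. Define
$$
|z|^2=|\xi|^2+|\zeta|^2,\qquad r(z)=\xi-T\zeta,\qquad Q(z)=\sum_{\nu\in\I}\Big(W_\nu|y_\nu|^2+\frac{|J_\nu|^2}{W_\nu}\Big),
$$
and
\begin{equation}\label{defm}
m(\lambda)=\min\big\{|r(z)|+Q(z):\ z\text{ admissible},\ |z|=1\big\}.
\end{equation}
By homogeneity, every admissible $z$ satisfies
\begin{equation}\label{hom}
m\,|z|^2\le|z|\,|r(z)|+Q(z).
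\end{equation}
Taking $y=0$ and a single nonzero $p_b$, at a node of $\I$, we see that $m\lesssim1$. Theorem \ref{main} is contained in the next statement.

\begin{prop}\label{red}
Under \eqref{A1} and \eqref{A2}, $\RR(\lambda)\asymp1/m(\lambda)\asymp\|(I-TS)^{-1}\|$ for large $\lambda$.
\end{prop}

\begin{proof}
\emph{Upper bound for $\RR$.} Each $U\in\mathcal D(\A)$ has an admissible trace $z$, given by $y_\nu=v(\nu)$ and $p_b=\sigma_b(0)$. On an elastic edge, \eqref{ode} reads
$$
(v\pm\sigma)'=\pm i\lambda(v\pm\sigma)-(f'\pm g).
$$
Thus $|v\pm\sigma|$ is constant along the edge up to $O(\|F\|)$. Since $(v_b+\sigma_b)(\ell_e)=\zeta_{\bar b}$, we also have
\begin{equation}\label{rF}
r(z)_b=\int_0^{\ell_e}e^{-i\lambda x}(f_b'+g_b)\ud x.
\end{equation}
At $\nu\in\I$, the number $-J_\nu$ is the sum of the stresses at the damped ends. With Lemma \ref{edge} we obtain
\begin{equation}\label{tr}
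|r(z)|\lesssim\|F\|,\qquad|z|\lesssim\|U\|+\|F\|,\qquad Q(z)\lesssim D,\qquad\|U\|^2\lesssim|z|^2+D.
\end{equation}
Now \eqref{hom}, \eqref{Dbound} and $m\lesssim1$ give $m\|U\|^2\lesssim\|F\|\,\|U\|+\|F\|^2$, and hence $m\|U\|\lesssim\|F\|$. If $m>0$, Lemma \ref{fred} shows that $i\lambda\in\rho(\A)$ and $\RR\lesssim1/m$.

\emph{Upper bound for the matrix.} Given $\xi\in\C^\B$, put $y_\nu=(n_\nu+W_\nu)^{-1}\sum_{b\in\B\text{ at }\nu}\xi_b$ and $p_b=\xi_b-y_\nu$. Then $J_\nu=W_\nu y_\nu$ at the inner nodes, so $z$ is admissible. Also $\zeta=S\xi$, $r(z)=(I-TS)\xi$, and
$$
|\xi|^2-|\zeta|^2=4\sum_{\nu\in\I}\re(J_\nu\bar y_\nu)=2Q(z).
$$
Thus $S$ is a contraction. As $T$ is unitary, $|\xi|-|\zeta|\le|r(z)|$, and so
\begin{equation}\label{QS}
Q(z)\le|\xi|\,|r(z)|.
\end{equation}
By \eqref{hom}, $m|\xi|\le2|(I-TS)\xi|$.

\emph{Lower bounds.} Let $Y$ be either $\RR(\lambda)$ or $\|(I-TS)^{-1}\|$, and suppose $Y<\infty$. We must show that $mY\gtrsim1$.

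First, $Y\gtrsim1$. For the matrix this follows from $\|I-TS\|\le2$. For the resolvent, take $v=\phi e^{i\lambda x}$ and $u=v/(i\lambda)$, where $\phi\ne0$ is smooth and supported inside an elastic edge. Then $\|U\|\gtrsim1$ and $\|F\|\lesssim1$.

Next, for each $\tilde r\in\C^\B$ with $|\tilde r|\le1$ there is an admissible $z$ such that
\begin{equation}\label{solv}
r(z)=\tilde r,\qquad|z|\lesssim Y,\qquad Q(z)\lesssim Y.
\end{equation}
For the matrix, take $\xi=(I-TS)^{-1}\tilde r$ and use \eqref{QS}. For the resolvent, take $f=0$, $g=0$ on the damped edges, and $g_b(x)=c_be^{i\lambda x}+c_{\bar b}e^{i\lambda(\ell_e-x)}$ on the elastic ones. The integral in \eqref{rF} equals $\ell_ec_b+\lambda^{-1}\sin(\lambda\ell_e)c_{\bar b}$. For large $\lambda$ we can make it equal to $\tilde r_b$ for all $b$, with $\|F\|\lesssim1$. By \eqref{tr} and \eqref{Dbound}, the trace of $U=(i\lambda-\A)^{-1}F$ satisfies \eqref{solv}.

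Finally, let $z^*$ be a minimizer in \eqref{defm}. We may assume $m\le\frac12$. Then $1\le|\xi^*|+|\zeta^*|\le2|\zeta^*|+\frac12$, so $|\zeta^*|\ge\frac14$. Apply \eqref{solv} with $\tilde r=\overline{\zeta^*}$. The matrix $T$ is symmetric, so for the bilinear dot product on $\C^\B$,
$$
r(z)\cdot\zeta^*-r(z^*)\cdot\zeta=\xi\cdot\zeta^*-\xi^*\cdot\zeta=2\sum_{\nu\in\I}\big(J_\nu y_\nu^*-y_\nu J_\nu^*\big).
$$
Therefore
$$
\tfrac1{16}\le|\zeta^*|^2\le m|z|+2\,Q(z)^{1/2}Q(z^*)^{1/2}\lesssim mY+(mY)^{1/2},
$$
which gives $mY\gtrsim1$.
\end{proof}

It remains to estimate $m$, and we shall use two observations. First, put $a_b=ip_b$ and $\theta_e=\lambda\ell_e$. The definition of $r(z)$ gives, for $b=(e,\nu)\in\B$,
\begin{equation}\label{rot}
\begin{aligned}
y_{\bar\nu}&=y_\nu\cos\theta_e+a_b\sin\theta_e+O(|r(z)|),\\
a_{\bar b}&=y_\nu\sin\theta_e-a_b\cos\theta_e+O(|r(z)|).
\end{aligned}
\end{equation}
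Second, let $v$ be continuous on $G_0$ with $v''+\lambda^2v=0$ on each edge. Then $y_\nu=v(\nu)$ and $p_b=v_b'(0)/(i\lambda)$ define a vector with $r(z)=0$. We call it the \emph{vector of $v$}.

\subsection{Proof of Theorem \ref{forest}}

Assume \eqref{A4}. Theorem \ref{strong} gives $i\R\subset\rho(\A)$. Let $z$ be a minimizer in \eqref{defm}, and put $Z_b=|y_\nu|+|p_b|$ for $b=(e,\nu)\in\B$. By \eqref{rot}, $Z_{\bar b}\lesssim Z_b+m$.

Root each component of $G_0$ at a node with the largest $W_\nu(\lambda)$. No other node of the component is clamped. Let $\nu$ be such another node, and let $b$ be the end at $\nu$ of the edge leading towards the root. If $\nu\in\I$, then $1\le W_\nu\le W_*$, so $|y_\nu|+|J_\nu|\le2(mW_*)^{1/2}$. If $\nu\notin\I$, then $J_\nu=0$ and there is at least one more elastic end at $\nu$. In both cases
$$
Z_b\lesssim(mW_*)^{1/2}+\sum_{b'\in\B\text{ at }\nu,\ b'\ne b}Z_{b'}.
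$$
Induction from the leaves to the roots gives $1=|z|\lesssim(mW_*)^{1/2}+m$. Hence $m\gtrsim1/W_*$, that is, $\RR\lesssim W_*$.

For the lower bounds we do not assume \eqref{A4}. Let $P$ be a route that is closed, or whose two extremities are each clamped or in $\I$. Take $y=0$, $p_{(e_i,\nu_{i-1})}=1$ and $p_{(e_i,\nu_i)}=-1$ for $1\le i\le k$, and $p_b=0$ at all other ends. This vector is admissible. It shows that, at any large frequency $s$,
\begin{equation}\label{test}
m(s)\lesssim\max_{1\le i\le k}\big|e^{is\ell_{e_i}}-1\big|+\frac1{W_{\nu_0}(s)}+\frac1{W_{\nu_k}(s)},
\end{equation}
where the last two terms are absent if $P$ is closed.

Under \eqref{A4}, given $\lambda$, take the component that determines $W_*(\lambda)$. Let $P$ join its two nodes of largest impedance. By Lemma \ref{lemw}, the last two terms of \eqref{test} are $O(1/W_*(\lambda))$ for $\lambda/2\le s\le2\lambda$. In the commensurable case, the first term vanishes for some $s$ with $|s-\lambda|\le C$. This completes the proof of (a). Part (c) follows from (a) and Proposition \ref{tools}(ii), (iii).

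Sufficiency in (b) follows from (a) and Proposition \ref{tools}(i). For necessity, let $\delta>0$. By almost periodicity, there is $C_\delta$ such that every interval of length $C_\delta$ contains an $s$ with $|e^{is\ell_e}-1|\le\delta$ for all elastic edges. If \eqref{A4} fails, apply \eqref{test} to a closed route or to a route joining two clamped nodes. If \eqref{A4} holds and $W_*(\lambda)\to\infty$ along a sequence, apply it to the routes of the previous paragraph, with $|s-\lambda|\le C_\delta$. In both cases $\liminf_{s\to\infty}m(s)\lesssim\delta$, with a constant independent of $\delta$. So $\RR$ is unbounded. \qed

\subsection{Proof of Theorem \ref{star}}

Measure $x$ from the centre. If $\ell_i/\ell_j$ is rational, choose $\lambda>0$ with $\lambda\ell_i,\lambda\ell_j\in\pi\Z$. The function equal to $\sin\lambda x$ and $-\sin\lambda x$ on these two edges, and to zero elsewhere, is an undamped mode. If no ratio is rational, Theorem \ref{strong}(b) applies. Write $y$ and $J$ for the values at the centre, and put $\delta_n=\lambda_{n+1}-\lambda_n\le\pi/\ell_1$. By Lemma \ref{lemw}, $W\asymp W(\lambda_n)$ on $[\lambda_{n-1},\lambda_{n+1}]$.

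\emph{Lower bound.} At $\lambda=\lambda_n$, take the vector of the function equal to $\sin\lambda x$ on the edge with $\lambda\ell_j\in\pi\Z$ and to zero on the others. It gives $m(\lambda_n)\lesssim1/W$.

Next, $\sum_j\cot\lambda\ell_j$ decreases from $+\infty$ to $-\infty$ on $(\lambda_n,\lambda_{n+1})$. At its zero $\lambda$, take the vector of the function equal to $\sin\lambda(\ell_j-x)/\sin\lambda\ell_j$ on the $j$-th edge. It has $y=1$, $J=0$ and $|z|\ge\max_j|\sin\lambda\ell_j|^{-1}\gtrsim1/\delta_n$. By \eqref{hom}, $m(\lambda)\lesssim W\delta_n^2$. This proves the left inequality in \eqref{starest}.

\emph{Upper bound.} Let $\lambda\in[\lambda_n,\lambda_{n+1}]$, let $z$ be a minimizer, and let $c_1\in(0,1)$ be a small constant. If $mW\ge c_1$, then $\RR\lesssim W\lesssim\Gamma_n$. Otherwise $m$, $|y|$ and $|J|$ are at most $c_1^{1/2}$. By \eqref{rot} and $|z|=1$, some end at the centre has $|p_b|\gtrsim1$. Since $J$ is small, so does a second one. For the two corresponding edges, \eqref{rot} and the clamping give
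$$
|\sin\lambda\ell_j|\lesssim|y|+m\le2(m/W)^{1/2}.
$$
Hence an interval of radius $O((m/W)^{1/2})$ centred at $\lambda$ contains two of the $\lambda_k$. It follows that $\min\{\delta_{n-1},\delta_n,\delta_{n+1}\}^2\lesssim m/W$. This proves \eqref{starest}.

\emph{Decay rates.} The Diophantine hypothesis gives $\delta_n\gtrsim\lambda_n^{-\eta}$. Since $\gamma\le\frac12$, we get $\RR\lesssim\lambda^{2\eta-\gamma}$, and Proposition \ref{tools}(ii) applies. Now let $\eta=1$ and let $\Lambda$ be large. By Dirichlet's theorem, there is $1\le k\le\Lambda$ with $\dist(k\ell_1/\ell_2,\Z)\le1/\Lambda$. The hypothesis forces $k\gtrsim\Lambda$. Thus $\delta_n\lesssim1/\Lambda$ for some $n$ with $\lambda_n\asymp\Lambda$, and $\RR(\lambda)\gtrsim\Lambda^{2-\gamma}$ for some $\lambda\asymp\Lambda$. Taking $\Lambda=Ct^{1/(2-\gamma)}$ with $C$ large, Proposition \ref{tools}(iii) gives the lower bound for $\psi$. \qed

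\subsection{Proof of Theorem \ref{generic}}

Let $\ell$ be the vector of the elastic lengths. Theorem \ref{strong}(b) gives $i\R\subset\rho(\A)$ for almost every $\ell$. By Propositions \ref{red} and \ref{tools}, it suffices to prove that, for almost every $\ell$,
\begin{equation}\label{goal}
\liminf_{\lambda\to\infty}\lambda^{\mu_*}m(\lambda)<\infty\ \text{ if }\mu_*>0,\qquad m(\lambda)\gtrsim\lambda^{-\mu}\ \text{ for all }\mu>\mu_*.
\end{equation}
These are Borel conditions, since $m$ is continuous in $(\lambda,\ell)$. Every node of $G_0$ is now clamped or in $\I$, so admissibility only requires $y_\nu=0$ at the clamped nodes.

\medskip
\emph{Step 1: weakly damped waves along a route.} Suppose $\mu_*=\mu(P)>0$, and fix the lengths on $P$. Let $L$ be their sum, and let $x_i$ be the arc length from $\nu_0$ to $\nu_i$. The positive numbers $s_i=(\mu_*+\gamma_{\nu_i})/2$, $1\le i\le k-1$, have sum at most $1$.

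By Minkowski's linear forms theorem, for each $\Lambda>1$ there is an integer $n\in[1,\Lambda]$ with $\dist(nx_i/L,\Z)\le\Lambda^{-s_i}$ for all these $i$. Hence infinitely many $n$ satisfy
$$
\dist(nx_i/L,\Z)\le n^{-s_i},\qquad1\le i\le k-1.
$$
(If one $n$ serves for arbitrarily large $\Lambda$, take its multiples.) Consider the frequencies $\lambda=2\pi n/L$. By Weyl's theorem \cite[Chapter 1, Theorem 4.1]{KN} and Weyl's criterion, for any sequence of distinct integers $n$ and almost every vector $X$, the points $nX$ are equidistributed modulo $1$. So, for almost every choice of the remaining lengths, infinitely many of these $\lambda$ satisfy $|\sin\lambda\ell_e|\ge\frac12$ for every elastic edge $e\notin P$.

For such a $\lambda$, let $v=\sin\lambda x$ along $P$, where $x$ is arc length. Then $v(\nu_0)=v(\nu_k)=0$, and $|v(\nu_i)|\lesssim\lambda^{-s_i}$ for $0<i<k$. Put $v=0$ at the other nodes. Extend $v$ to the other elastic edges by solving $v''+\lambda^2v=0$ with these boundary values.

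The vector of $v$ is admissible, $|z|\gtrsim1$, and $W_\nu|y_\nu|^2\lesssim\lambda^{-\mu_*}$ on $\I$. At the ends of edges outside $P$ we have $|p_b|\lesssim\lambda^{-\mu_*/2}$. The contributions of $P$ to $J_\nu$ cancel, except at the extremities of a non-closed route. Such an extremity is clamped, or has $|J_\nu|\lesssim1$ and $W_\nu\gtrsim\lambda^{\mu_*}$. Hence $m(\lambda)\lesssim Q(z)\lesssim\lambda^{-\mu_*}$. Fubini's theorem gives the first part of \eqref{goal}.

\medskip
\emph{Step 2: a small value of $m$ selects a route.} Fix $\mu>\mu_*$, different from all $\gamma_\nu$, and a compact box $\mathcal K$ of positive length vectors. Let $\Lambda$ be a large power of $2$, and put $\eps=\Lambda^{-\mu}$. From now on, constants do not depend on $\Lambda$ or on $\ell\in\mathcal K$.

Call a node of $G_0$ \emph{heavy} if $\gamma_\nu>\mu$, and \emph{light} otherwise. Put $\varrho_\nu=\eps$ at heavy nodes and $\varrho_\nu=\Lambda^{-(\mu+\gamma_\nu)/2}$ at light nodes. Then $\eps\le\varrho_\nu\le\eps^{1/2}$, and $\eps/\varrho_\nu\to0$ at light nodes as $\Lambda\to\infty$.

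Call a route \emph{critical} if $\nu_1,\dots,\nu_{k-1}$ are light, and it is either closed or has two heavy extremities. A critical route satisfies $\chi(P)\le\mu_*$. Hence $k\ge2$ and
\begin{equation}\label{Pi}
\Pi(P):=\prod_{i=1}^{k-1}\varrho_{\nu_i}\le\Lambda^{-1-\tau},\qquad\tau=\frac{\mu-\mu_*}2.
\end{equation}

Suppose $m(\lambda)\le\eps$ for some $\lambda\in[\Lambda,2\Lambda]$, and take a minimizer. The coefficients in \eqref{rot} are real. Passing to the real or the imaginary part of $(y,a)$, we obtain a real vector of size $\asymp1$ that satisfies \eqref{rot} with errors $O(\eps)$. The bound $Q\le\eps$ gives
\begin{equation}\label{small}
|y_\nu|\lesssim\varrho_\nu\ \text{ at all nodes},\qquad\Big|\sum_{b\in\B\text{ at }\nu}a_b\Big|\lesssim\frac\eps{\varrho_\nu}\ \text{ at light nodes}.
\end{equation}
Consequently $\max_b|a_b|\asymp1$. By \eqref{rot}, $|a_{\bar b}|=|a_b|+O(\eps^{1/2})$ and
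\begin{equation}\label{phi}
|a_b|\lesssim\eps^{1/2}\varphi(\theta_e),\qquad\text{where }\varphi(\theta)=\frac1{|\sin\theta|+\eps^{1/2}}.
\end{equation}

Start from an edge on which $|a_b|\gtrsim1$. By \eqref{small}, a path of such edges can be extended at any light extremity by another such edge, with a smaller constant. Continue until both extremities are heavy or a node is repeated. This takes a bounded number of steps. In the second case we obtain a cycle with at most one heavy node, and we start it at a node with the smallest $\varrho_\nu$. In either case we have a critical route $P$ with $|a_b|\asymp1$ at both ends of each of its edges. Writing $\varrho_i=\varrho_{\nu_i}$, we have $\varrho_0=\varrho_k\le\varrho_i$ for all $i$.

\medskip
\emph{Step 3: constraints on the phases.} Write $\theta_{e_i}=n_i\pi+\vartheta_i$, with $n_i\in\Z$ and $\vartheta_i\in[-\frac\pi2,\frac\pi2)$. By \eqref{phi}, $\vartheta_i=O(\eps^{1/2})$. Put
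$$
Y_i=(-1)^{n_1+\dots+n_i}y_{\nu_i},\qquad A_i=(-1)^{n_1+\dots+n_{i-1}}a_{(e_i,\nu_{i-1})},\qquad N_i=1+\sum_e\varphi(\theta_e),
$$
where the sum runs over the elastic edges at $\nu_i$ that are not in $P$. The first line of \eqref{rot} gives
\begin{equation}\label{ohm}
Y_i-Y_{i-1}=A_i\vartheta_i+O(\eps),\qquad1\le i\le k.
\end{equation}
The second line gives $(-1)^{n_1+\dots+n_i}a_{(e_i,\nu_i)}=-A_i+O(\eps)$. Using \eqref{small}, \eqref{phi} and $\eps^{1/2}\le\eps/\varrho_i$, we deduce
$$
|A_{i+1}-A_i|\lesssim\frac\eps{\varrho_i}N_i,\qquad1\le i\le k-1.
$$

Let $\beta_i$ be an integer multiple of $\eps/\varrho_i$ nearest to $A_{i+1}/A_i$. Then
\begin{equation}\label{c1}
\beta_i\in\frac\eps{\varrho_i}\Z,\qquad C^{-1}\le|\beta_i|\le C,\qquad|\beta_i-1|\le C\frac\eps{\varrho_i}N_i,\qquad1\le i\le k-1.
\end{equation}
Put $B_1=1$, $B_{i+1}=\beta_iB_i$ and $c_i=B_i/A_i$. Then $|c_i|\asymp1$ and $|c_{i+1}-c_i|\lesssim\eps/\varrho_i$. Summation by parts in \eqref{ohm} gives
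$$
\sum_{i=1}^jB_i\vartheta_i=c_jY_j-c_1Y_0+\sum_{i=1}^{j-1}(c_i-c_{i+1})Y_i+O(\eps).
$$
Since $|Y_i|\lesssim\varrho_i$, the last sum is $O(\eps)$. As $\eps\le\varrho_0\le\varrho_j$, we conclude that
\begin{equation}\label{c2}
\Big|\sum_{i=1}^jB_i\vartheta_i\Big|\le C\varrho_j,\qquad1\le j\le k.
\end{equation}

Let $\Theta_P$ be the set of phase vectors $(\theta_e)$, taken modulo $\pi$, for which \eqref{c1} and \eqref{c2} hold with some $\beta_1,\dots,\beta_{k-1}$. If $\lambda$ is moved by at most $\varrho_0$, the $\vartheta_i$ change by $O(\varrho_0)$. The $N_i$ change by bounded factors, because $\varrho_0\le\eps^{1/2}$. After enlarging $C$, we have therefore shown that
\begin{equation}\label{net}
\lambda'\ell\in\Theta_P\quad\text{for some critical route $P$ and some }\lambda'\in\varrho_0\Z\cap[\Lambda,2\Lambda].
\end{equation}

\medskip
\emph{Step 4: the measure of $\Theta_P$.} Fix the phases of the edges outside $P$. Then \eqref{c1} leaves $O(N_1\cdots N_{k-1})$ choices for the $\beta_i$. For each choice, the linear forms in \eqref{c2} form a triangular system with determinant of size $\asymp1$. So \eqref{c2} defines a set of measure $O(\varrho_0\Pi(P))$. Hence
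$$
|\Theta_P|\lesssim\varrho_0\,\Pi(P)\int N_1\cdots N_{k-1}\prod_{e\notin P}\mathrm d\theta_e.
$$
We have $\int_0^\pi\varphi\lesssim\ln\Lambda$ and $\int_0^\pi\varphi^2\lesssim\eps^{-1/2}$. Expand the product $N_1\cdots N_{k-1}$. In any term, an edge occurs at most twice, and it occurs twice only if it joins two of the nodes $\nu_1,\dots,\nu_{k-1}$. If $l$ edges occur twice, then $2l\le k-1$, and the term contributes
$$
O\big(\varrho_0\,\Pi(P)\,\eps^{-l/2}(\ln\Lambda)^k\big).
$$

We claim that $\Pi(P)\eps^{-l/2}\le\Lambda^{-1-\tau}$. For $l=0$ this is \eqref{Pi}. For $l\ge1$, let $e\notin P$ be an elastic edge joining $\nu_i$ and $\nu_j$, where $1\le i<j\le k-1$. Let $P_1$ be obtained from $P$ by replacing $e_{i+1},\dots,e_j$ with $e$. Let $P_2$ be the closed route from $\nu_i$ along $e_{i+1},\dots,e_j,e$. Both routes are critical.

The product $\Pi(P_1)$ is obtained from $\Pi(P)$ by deleting $j-i-1$ factors, and $\Pi(P_2)$ by deleting $k-1-(j-i)$ factors. These two numbers add up to $k-2\ge2l-1$, so one of them is at least $l$. Each deleted factor is at most $\eps^{1/2}$. Hence
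$$
\Pi(P)\eps^{-l/2}\le\max\{\Pi(P_1),\Pi(P_2)\},
$$
and the claim follows from \eqref{Pi}. We conclude that $|\Theta_P|\lesssim\varrho_0\Lambda^{-1-\tau/2}$.

\medskip
\emph{Step 5: conclusion.} For fixed $\lambda'\ge1$, periodicity shows that $\{\ell\in\mathcal K:\lambda'\ell\in\Theta_P\}$ has measure $O(|\Theta_P|)$. In \eqref{net} there are finitely many routes, and $O(\Lambda/\varrho_0)$ values of $\lambda'$ for each. Therefore
$$
\Big|\Big\{\ell\in\mathcal K:\ \min_{\Lambda\le\lambda\le2\Lambda}m(\lambda)\le\Lambda^{-\mu}\Big\}\Big|\lesssim\Lambda^{-\tau/2}.
$$
This is summable over the powers of $2$. By the Borel-Cantelli lemma, for almost every $\ell\in\mathcal K$ we have $m(\lambda)\ge\lambda^{-\mu}$ for all large $\lambda$. Taking countably many boxes and a sequence $\mu\downarrow\mu_*$ gives the second part of \eqref{goal}. \qed

\end{document}
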